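# The Price of a Round: Running-Time Asymmetries in Robust Classification

Claude

*Autonomous unpublished manuscript*

## Abstract

Marro & Lombardi (2023) showed that their Counter-Attack (CA) defense is $\mathit{NP}$-hard to run and $\Sigma_2^P$-hard to fool. We ask how much time such an extra level is worth. Our answers are tight under the Exponential Time Hypothesis, up to the constant in the exponent. First, on ReLU classifiers with $d$ inputs and one hidden layer of $m\ge d$ neurons, CA runs in time $(2m/d)^{O(d)}$, while fooling it takes $(2m/d)^{\Theta(d^2)}$. For $m=d$, this is $2^{O(m)}$ against $2^{\Theta(m^2)}$. Second, robustly training $P$ parameters has exponent $\Theta(Pd)$. Finally, we classify all $L^\infty$ arms races obtained by iterating counter-attacks with arbitrary radii. Some rounds cancel, following the rainflow rule of fatigue analysis. If $\ell\ge2$ rounds survive, the race is $\Sigma_\ell^P$-complete and takes time $(2m/d)^{\Theta(d^\ell)}$.

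## 1. Introduction

Marro & Lombardi (2023) compare attackers and defenders by placing their problems in the Polynomial Hierarchy. Robust training lies one level above attacking. Their CA defense, which attacks each input and flags it if the attack succeeds, puts the attacker on the higher level.

A higher level need not cost more time. On a grid with $2^\nu$ points, an $L^\infty$ attack and an attack on CA both take about $2^\nu$ steps, by sliding a window along each axis. We therefore ask whether the asymmetry ever forces one side to compute for much longer, and what happens if each side keeps attacking the other's attack. We make three contributions, with lower bounds under the Exponential Time Hypothesis (ETH).

First, we show that *fooling CA multiplies the exponent of running it by the input dimension*. This holds for the $L^1$, $L^2$ and $L^\infty$ norms, for all fixed radii $\varepsilon'>\varepsilon$, and with a single hidden layer.

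Second, we show that *in robust training, the number of trainable parameters and the input dimension multiply in the exponent*.

Finally, we determine the complexity of every $L^\infty$ arms race, which is our main result. *An inner round whose radius is at most those of both neighbors cancels. Every round that survives cancellation adds a level of the hierarchy and a factor $d$ to the exponent.*

## 2. Background and Formalization

**Networks.** Unless stated otherwise, a *network* is a function
$$g(x)=c_0+\sum_{i=1}^m c_i\,\mathrm{ReLU}(\langle a_i,x\rangle+b_i)$$
on $\mathbb R^d$, with rational coefficients and bit size $N$. Its classifier $f$ outputs 1 if $g(x)>0$ and 0 otherwise. In running times we assume $m\ge d$, adding unused neurons if needed. We write $B_p(x,r)$ for the closed $L^p$ ball. All radii are fixed positive rationals.

**Counter-Attacks and Races.** CA with radius $\varepsilon$ flags $x$ unless $f$ is constant on $B_p(x,\varepsilon)$.

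**Definition 2.1** (Fooling CA; Marro & Lombardi, 2023). For $\varepsilon'>\varepsilon$, $CCA_p$ is the set of pairs $\langle x,g\rangle$ for which some unflagged $x'\in B_p(x,\varepsilon')$ has $f(x')\ne f(x)$.

Let $(\mathrm{Max}_r\,g)(x)$ and $(\mathrm{Min}_r\,g)(x)$ be the maximum and minimum of $g$ on $B_p(x,r)$.

**Definition 2.2** (Race). For $\mathbf r=(r_1,\dots,r_k)$, $RACE_p(\mathbf r)$ is the set of pairs $\langle x,g\rangle$ such that
$$(\mathrm{Max}_{r_1}\mathrm{Min}_{r_2}\mathrm{Max}_{r_3}\cdots g)(x)>0 .$$

Two players thus take turns moving a point, by at most $r_i$ in round $i$, and the class of the final point decides the winner. When $f(x)=0$, one round is an attack, and $(\varepsilon',\varepsilon)$ is an attack on CA. Each further round runs an exact attack against the outcome of the shorter race.

**ETH.** The *size* of a 3CNF formula is the larger of its numbers of variables and clauses. By sparsification (Impagliazzo et al., 2001), ETH says that for some $\alpha>0$, satisfiability at size $n$ has no $O(2^{\alpha n})$ algorithm.

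**Definition 2.3** (Packing). A problem *packs 3SAT with exponent $\ell$* if there are $c,d_0>0$ with the following property. Given $m\ge d\ge d_0$ and a formula of size at most $c\,d^\ell\log(2m/d)$, one can compute in time $m^{O(1)}$ an instance with $d$ inputs and $m$ neurons that is positive iff the formula is satisfiable.

## 3. An Asymmetry in Running Time

### 3.1. Intuition

Our lower bounds rest on three observations:

- One player can store many bits in each coordinate. To read a bit, the opponent only has to supply a large integer, the prefix before that bit.
- An integer can be certified by its $d$ digits. One digit can then be challenged by the same method, so each round multiplies the length of certifiable integers by $d$.
- The formula can be stored in the weights and read in the same way, so it may have far more clauses than the network has neurons.

The remaining obstacle is that the network sees only the sum of all moves. Each player must be kept from overwriting the other's choices.

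### 3.2. Preliminaries

We begin with the upper bound. All proofs are in the appendices.

**Theorem 3.1** ($k$ rounds have exponent at most $d^k$). *For $p\in\{1,2,\infty\}$ and $\mathbf r$ of length $k$, $RACE_p(\mathbf r)$ can be decided in time $(2m/d)^{O(d^k)}N^{O(1)}$. The same bound holds for running CA, with $k=1$, and for $CCA_p$, with $k=2$. For networks of any depth with $m$ neurons in total, the bound is $2^{O(md^{k-1})}N^{O(1)}$.*

### 3.3. Cost of Fooling CA and of Robust Training

**Theorem 3.2** (Fooling CA has exponent $d^2$). *For $p\in\{1,2,\infty\}$ and all $\varepsilon'>\varepsilon>0$, $CCA_p$ packs 3SAT with exponent 2.*

**Corollary 3.3.** *Assume ETH. For $CCA_p$ with $\ell=2$, and for any problem that packs 3SAT with exponent $\ell$, there is $c'>0$ such that:*

1. *no algorithm runs in time $2^{c'm^\ell}N^{O(1)}$ on instances with $m=d$;*
2. *for every sufficiently large fixed $d$, no algorithm runs in time $O(N^{c'd^\ell})$.*

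The gap persists if the attacker may query CA for free, since Theorem 3.1 simulates each query at the lower exponent.

**Theorem 3.4** (Robust training has exponent $Pd$). *Let the coefficients of $g_\theta$ be given affine functions of $\theta\in[0,1]^P$. Consider deciding whether some $\theta$ makes $f_\theta$ constant on $B_\infty(x,\varepsilon)$. For fixed $P$ and $d$, this takes time $N^{O(Pd)}$. Under ETH, there are $c,d_0>0$ such that no $O(N^{cPd})$ algorithm exists for any fixed $P\ge1$ and $d\ge d_0$, even if $\theta$ affects only the hidden biases.*

### 3.4. Relevance of the Result and Related Work

**Theoretical Relevance.** Marro & Lombardi (2023) and Wurm (2026) place two-quantifier problems on networks in the Polynomial Hierarchy, which leaves their running times open. For one quantifier, Froese et al. (2026) show that $N^{\Theta(d)}$ is optimal under ETH.

The closest result is due to Myrisiotis (2026), who proves a tight $N^{\Theta(d^2)}$ bound for surjectivity of shallow networks. Adapting a packing of Froese et al., that reduction stores several labels per coordinate and lets the inner quantifier supply the digits. Our two-round bounds in fixed dimension use the same idea. We go further in three ways:

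- Our bounds are tight in the number of neurons down to $m=d$, where $m$ neurons encode $\Omega(m^2)$ clauses.
- They extend to any number of quantifiers, with exponent $d^\ell$.
- They hold when all players move the same point within prescribed balls.

Reusing one subformula under quantifiers to define large integers goes back to Fischer & Rabin (1974) and, with bounded alternation, to Fürer (1982). Lemma A.2 is a version of this device for one hidden layer.

**Empirical Relevance.** Our results concern the worst case. The hard instances of $CCA_p$ and $RACE_\infty$ have value at least $1/2$ or at most $-1/2$, and Lipschitz constant $2^{m^{O(1)}}$. Rounding moves toward zero shows that they stay hard on grids with $m^{O(1)}$ bits per coordinate, and hence in the fixed-precision spaces of Marro & Lombardi. High precision is necessary: with 8-bit inputs, exhaustive search takes $2^{O(d)}N^{O(1)}$ time.

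## 4. Continuing the Arms Race

### 4.1. Rounds Can Cancel

**Lemma 4.1** (Cancellation). *If $1<i<k$ and $r_i\le\min(r_{i-1},r_{i+1})$, replacing these three radii by the single radius $r_{i-1}-r_i+r_{i+1}$ preserves the value of the race.*

This follows from standard identities of mathematical morphology (Serra, 1982). The same deletion rule underlies rainflow counting (Matsuishi & Endo, 1968) and hysteresis memory (Brokate & Sprekels, 1996).

**Definition 4.2** (Effective length). A sequence is *reduced* if Lemma 4.1 does not apply to it. The *effective length* of $\mathbf r$ is the length of the reduced sequence obtained by repeatedly cancelling at the leftmost possible index.

### 4.2. Formal Properties

Cancellation is the only way in which a race becomes easier.

**Theorem 4.3** (The effective length determines the complexity). *Let $\mathbf r$ have effective length $\ell$. Then $RACE_\infty(\mathbf r)$ is $\Sigma_\ell^P$-complete and can be decided in time $(2m/d)^{O(d^\ell)}N^{O(1)}$. If $\ell\ge2$, it packs 3SAT with exponent $\ell$.*

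| Radii | Reduced form | Complete for | Time for $m=d$, under ETH |
|---|---|---|---|
| $(1,1,1,1,1)$ | $(1)$ | $\mathit{NP}$ | $2^{O(m)}$ |
| $(3,2,2,1)$ | $(3,1)$ | $\Sigma_2^P$ | $2^{\Theta(m^2)}$ |
| $(1,2,3)$ | unchanged | $\Sigma_3^P$ | $2^{\Theta(m^3)}$ |
| $(1,2,2,1)$ | unchanged | $\Sigma_4^P$ | $2^{\Theta(m^4)}$ |

In the third row, each player can erase the previous move entirely, and yet every round counts.

## 5. Conclusion

Under ETH, the asymmetries of Marro & Lombardi separate running times as well as complexity classes. Fooling CA costs a factor $d$ in the exponent, robust training costs a factor $P$, and each uncancelled round of an arms race costs another factor $d$. We have not determined the constants in the exponents, and for $L^1$ and $L^2$ our lower bounds cover only two rounds.

## A. Proof Preliminaries

### A.1. Notation

Logarithms are binary. Implied constants may depend on $k$, $p$ and the radii. The maximizer has sign $+1$, the minimizer has sign $-1$, and round $i$ belongs to $\sigma_i=(-1)^{i-1}$.

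Let $\mathrm{saw}(y)=\mathrm{dist}(y,\mathbb Z)$. A continuous piecewise linear function of one affine form, with $n$ pieces, is a network with $O(n)$ neurons.

### A.2. Free Games

A *free game* is a network $h$ whose $D$ inputs are split into $k$ blocks. The owner of round $i$ sets block $i$ within a box, which we rescale to a unit cube. Player $\sigma$ *wins* if it can force $\sigma h\ge1$.

Let $L\ge1$ be an $L^1$ Lipschitz bound computed from the weights, and let $i(a)$ be the round of variable $a$. Put
$$\tilde h(t)=h(t)-L\sum_{a=1}^D\sigma_{i(a)}\,\mathrm{dist}(t_a,[0,1]).\tag{1}$$
This network is $2L$-Lipschitz. A winner can force $\sigma\tilde h\ge1$ with moves in $[0,1]$ even if the opponent plays arbitrary reals. It suffices to respond to the clamped moves, since the added term pays for the difference.

### A.3. Selectors

**Lemma A.1.** *Let $\alpha_0,\dots,\alpha_{E-1}$ be affine forms on a box. There is a network $\mathrm{Sel}(u,y)$ with $O(E)$ neurons such that, for $u\in[0,E-1]$ and a nearest integer $i$, we have $\mathrm{Sel}(u,y)\ge|\alpha_i(y)|$, with equality if $u=i$. It vanishes iff $u$ is an integer and $\alpha_u(y)=0$.*

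*Proof.* Let $K>0$ bound all $|\alpha_i|$, and set
$$\mathrm{Sel}(u,y)=K\,\mathrm{saw}(u)+\sum_i \mathrm{ReLU}\big(|\alpha_i(y)|-K|u-i|\big).$$
All terms are nonnegative. The first term and the nearest summand add up to at least $|\alpha_i(y)|$. At $u=i$, only summand $i$ remains. One hidden layer suffices because
$$\mathrm{ReLU}(|y|-|z|)=\tfrac12|y+z|+\tfrac12|y-z|-|z|.\qquad\square$$

### A.4. Large Integers

Fix powers of two $b,M\ge2$. Let $\mathcal M_j$ consist of the functions
$$F(y)=\min_{t_1}\max_{t_2}\cdots h(y,t_1,\dots,t_j),$$
where the $t_i$ range over boxes of total dimension $O(b)$, the network $h$ has $O(bM)$ neurons, and everything is constructible in time $(bM)^{O(1)}$. For $j\ge1$, this class is closed under sums of $O(1)$ terms, by using disjoint variables. It is also closed under minimization over $O(b)$ further bounded variables.

**Lemma A.2.** *Let $j\ge1$ and $B_j=M^{b^j}$. The restriction of $\mathrm{saw}$ to $[0,B_j+1]$ is in $\mathcal M_j$. By periodicity, so is its restriction to $[-1,B_j]$.*

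*Proof.* Put $B=B_{j-1}$, with $B_0=M$, so that $B_j=B^b$. For $y\in[0,B^b+1]$,
$$\mathrm{saw}(y)=\min_{v\in[0,B]^b}\Big(\Big|y-\sum_{i=0}^{b-1}v_iB^i\Big|+B^b\max_i\mathrm{saw}(v_i)\Big).\tag{2}$$
For "$\le$", round each $v_i$, which changes the sum by at most the second term. For "$\ge$", write the integer nearest to $y$ with integer digits in $[0,B]$.

The same argument works with $\sum_i$ in place of $\max_i$. This settles $j=1$, since each $\mathrm{saw}(v_i)$ then needs $O(M)$ neurons.

For $j\ge2$, apply Lemma A.1 to the $b$ forms $w-v_i-\frac12$, with $w\in[0,B+1]$. Since $\mathrm{saw}$ is 1-Lipschitz and $\mathrm{saw}(v+\frac12)=\frac12-\mathrm{saw}(v)$,
$$\max_i\mathrm{saw}(v_i)=\max_{u,w}\big(\tfrac12-\mathrm{Sel}(u,w,v)-\mathrm{saw}(w)\big).$$
By induction, $-\mathrm{saw}(w)$ has $j-1$ blocks and starts with a maximum, which merges with $\max_{u,w}$. Substituting in (2) gives $j$ blocks, with $O(b)$ additional variables and neurons. $\square$

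### A.5. Real Algebra

We use two results of Renegar (1992) on $s$ integer polynomials of degree at most $\Delta\ge2$. Both hold up to a factor polynomial in the input length.

- A sentence built from them, with $\omega$ quantifier blocks of sizes $n_1,\dots,n_\omega$, can be decided in time $(s\Delta)^{2^{O(\omega)}n_1\cdots n_\omega}$.
- Their realizable sign vectors in $n$ variables can be listed in time $(s\Delta)^{O(n)}$.

## B. Proof of Theorem 3.1

Let $R=(2m/d)^d\ge\max(m,2^d)$. The neurons cut $\mathbb R^d$ into at most $(em/d)^d\le R^2$ closed full-dimensional cells, on each of which $g$ is affine. We list them by linear programming, adding one neuron at a time.

We eliminate the innermost quantifier directly. The set $\{g\le0\}$ and the closure of $\{g>0\}$ are each a union of at most $R^2$ polyhedra with $m+1$ inequalities. A ball $B_p(y,r)$ meets $\{g\le0\}$ iff $y$ is at distance at most $r$ from a polyhedron of the first kind. It meets the open set $\{g>0\}$ iff $y$ is at distance less than $r$ from one of the second kind.

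For each nonempty polyhedron $Q$, we list $R^{O(1)}$ affine maps $\pi$ such that, for every $y$, some $\pi(y)$ is a nearest point of $Q$.

- For $p=2$, take the projections onto the flats defined by at most $d$ of the constraints.
- For $p\in\{1,\infty\}$, the distance is a linear program with at most $2d$ variables and $m+2d+1$ constraints. Its right-hand side is affine in $y$ and its feasible region contains no line. Take one map for each basis.

The conditions $\pi(y)\in Q$ and $\|\pi(y)-y\|_p\le r$ (or $<r$) consist of at most $m+1+2^d$ inequalities of degree at most 2. Hence the innermost quantifier, for either class, can be replaced by a formula with $R^{O(1)}$ atoms.

There remain $k-1$ blocks of $d$ variables, and each of their balls needs at most $2^d$ atoms. Appendix A.5 gives time $R^{O(d^{k-1})}N^{O(1)}$, as claimed.

At arbitrary depth there are at most $2^m$ cells, each described by $m$ inequalities, and the argument applies with $R=2^{O(m)}$. $\square$

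## C. Proof of Theorem 3.2

### C.1. From 3SAT to a Free Game

**Lemma C.1.** *Fix $k\ge2$. Let $b\ge b_0(k)$ and $M\ge2$ be powers of two, let $q=b^{k-1}\log M$, and let $1\le P\le b\sqrt M$. From a formula $\varphi$ of size at most $Pq$, one can construct in time $(bM)^{O(1)}$ a nonnegative $F\in\mathcal M_{k-1}$ on $[0,1]^P$ and a rational $\zeta>0$ such that $F\equiv0$ if $\varphi$ is unsatisfiable, and $\max F\ge\zeta$ otherwise.*

*Proof.*

**Truth values.** Index the variables by pairs $(i,n)$ with $0\le i<P$ and $0\le n<q$. Say that $\theta$ *allows* the value $\beta\in\{0,1\}$ for $(i,n)$ if
$$2^n\theta_i\in\mathbb Z+[\beta/2,(\beta+1)/2].$$
Every $\theta$ allows some assignment. Conversely, an assignment $(\beta_{i,n})$ is the only one allowed by
$$\theta_i=\sum_n\beta_{i,n}2^{-n-1}+2^{-q-1}.\tag{3}$$

**Constraints.** Put $E=bM$. Each of the following constraints on bounded variables has a nonnegative penalty in $\mathcal M_{k-1}$ that vanishes exactly when it holds:

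- an affine equation;
- $u\in\{0,\dots,E-1\}$ and $\alpha_u=0$, for given affine forms (Lemma A.1);
- integrality of an affine form with range in $[-1,2^q]$ (Lemma A.2, as $B_{k-1}=2^q$);
- $z\in\{0,1\}^b$, with penalty $\sum_i\mathrm{saw}(z_i)$ on $[0,1]^b$.

We use $O(1)$ such constraints to say that $\theta$ allows all three literals of some clause to be false.

**Reading.** Let $y\in[0,1]$, and let $n=\sum_{i<k}u_iE^i$ be given by digit variables $u_i\in\{0,\dots,E-1\}$. Note that $q\le E^k$. For a stride $\rho$, the system $\mathrm{Read}_\rho(y,n,\phi)$ is
$$y_0=y,\qquad y_{i+1}=2^{\rho u_iE^i}y_i\quad(0\le i<k),\qquad y_k-\phi\in\mathbb Z,$$
with $y_i\in[0,2^q]$ and $\phi\in[0,1]$. Each middle equation is one selector on $u_i$. The system implies $\phi\equiv2^{\rho n}y\pmod 1$, and is equivalent to this when $\rho n\le q$.

**Storing the formula.** A literal is described by its index $i$, the $k$ digits of its index $n$, and its falsifying value $\beta$. A clause is thus a string of $J=3(k+2)$ symbols in $\{0,\dots,E-1\}$. Its *record* is this string in binary followed by the bits $01$, and has length $\rho=J\log E+2$.

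For $b\ge b_0(k)$ we have $\rho\le q$ and $2\rho\le\sqrt E\le b\sqrt M$. A *word* is a binary fraction made of $\lfloor q/\rho\rfloor$ records. An $E\times b$ table of words $W_{u,i}$ holds at least
$$\frac{Ebq}{2\rho}\ge b\sqrt M\,q\ge Pq$$
records. Fill it with the clauses of $\varphi$, repeating them as needed.

**Choosing a clause.** Impose
$$z\in\{0,1\}^b,\qquad \sum_i z_i=1,\qquad y=\sum_iW_{u,i}z_i,\qquad \mathrm{Read}_\rho(y,n',\phi),$$
$$\phi=\sum_{i=1}^J e_iE^{-i}+E^{-J}\xi,\qquad e_i\in\{0,\dots,E-1\},\qquad \xi\in[\tfrac14,\tfrac12].$$
The third constraint is a selector on $u$, so $y$ can be any word. If $n'\ge\lfloor q/\rho\rfloor$, then $2^{\rho n'}y$ is an integer, which the second line excludes. Otherwise the system is solvable, and the $e_i$ must be the symbols of record $n'$.

**Checking the clause.** For each of its three literals $(i,n,\beta)$, whose symbols are among the $e$ variables, impose
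$$y'=\theta_i,\qquad \mathrm{Read}_1(y',n,\phi'),\qquad 2\phi'=\beta+\xi',\qquad \xi'\in[0,1],$$
using fresh primed variables. The first equation is a selector on $i$. These constraints are solvable iff $\theta$ allows $\beta$ for $(i,n)$.

**Definition of $F$.** Let $F(\theta)$ be the minimum of the total penalty over all auxiliary variables. Then $F\in\mathcal M_{k-1}$. If $\varphi$ is unsatisfiable, every $\theta$ allows an assignment that falsifies a clause, so $F\equiv0$.

Otherwise, $F(\theta)>0$ at the encoding (3) of a satisfying assignment. At this $\theta$, the total penalty consists of explicit neurons and $O(1)$ terms $\mathrm{saw}(\cdot)$. Fixing a linear piece of each gives a linear program of bit size $(bM)^{O(1)}$, and $F(\theta)$ is the optimum of one such program. By Cramer's rule, $F(\theta)\ge\zeta$ for an explicit $\zeta=2^{-(bM)^{O(1)}}$. $\square$

Take $P=b$ and maximize $2F/\zeta-1$ over $\theta$. This gives a $k$-round free game with $O(b)$ variables and $O(bM)$ neurons. The maximizer wins if $\varphi$ is satisfiable, and the minimizer wins otherwise.

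**Lemma C.2.** *Let $k\ge2$. Suppose that every $k$-round free game with $D$ variables and $S$ neurons, won by one of the players, can be turned in polynomial time into an instance of a problem with $O(D)$ inputs and $S+O(D)$ neurons, positive iff the maximizer wins. Then that problem packs 3SAT with exponent $k$.*

*Proof.* Given $m\ge d\ge d_0$, choose powers of two $b\in(d/(2C),d/C]$ and $M\in(m/d,2m/d]$, for a large constant $C$. The game above yields at most $d$ inputs and $m$ neurons, and we pad with unused ones. Since $M^2\ge2m/d$, it handles formulas of size $b^k\log M=\Omega(d^k\log(2m/d))$. $\square$

### C.2. From a Free Game to $CCA_p$

The case $p=\infty$ is proved in Appendix E.4. Let $p\in\{1,2\}$, and let $h$ be a two-round free game. Put $\lambda=(\varepsilon'-\varepsilon)/(2D)$. Choose a rational $\kappa\in(0,\varepsilon/2)$ with
$$\big(\varepsilon^p-(\varepsilon-2\kappa)^p\big)^{1/p}\le\lambda/(4LD),$$
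and put $\lambda'=\kappa/(2D+1)$.

The input is $(s,w,v)$, where $s$ is a scalar and $w,v$ correspond to the two blocks. Call $s$ and the coordinates of $v$ *guarded*. Start at $x=(-\frac{\varepsilon+\varepsilon'}2,0,0)$, and define
$$g=\tilde h(w/\lambda,v/\lambda')+\Lambda_1\mathrm{ReLU}(\varepsilon-\kappa-s)-\Lambda_2\sum_{z\text{ guarded}}\mathrm{ReLU}(|z|-\varepsilon).$$
Choose $\Lambda_1$ so that $\Lambda_1\kappa\ge1+|\tilde h|$ on $B_p(x,\varepsilon+\varepsilon')$. Choose $\Lambda_2$ so that $\Lambda_2\min(\lambda',\frac{\varepsilon'-\varepsilon}2)$ exceeds the sum of the first two terms by at least 1 on that ball. All these numbers can be taken of polynomial bit size, and $g(x)<0$.

**The maximizer wins with move $t$.** The point $x'=(0,\lambda t,0)$ is within $L^1$ distance $\varepsilon'$ of $x$. On $B_p(x',\varepsilon)$, the last sum vanishes. If $s\le\varepsilon-2\kappa$, the second term gives $g\ge1$. Otherwise each coordinate of $w/\lambda$ has moved by at most $1/(4LD)$, so $g\ge\frac12$. Thus $x'$ fools CA.

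**The minimizer wins.** Take any $x'=(s,w,v)\in B_p(x,\varepsilon')$. If a guarded coordinate exceeds $\lambda'$ in absolute value, pushing it outward by $\varepsilon$ gives $g\le-1$. Otherwise, let $t'$ be the winning reply to $w/\lambda$. The point $(\varepsilon-\kappa,w,\lambda't')$ has $g\le-1$, and its $L^1$ distance from $x'$ is at most $\varepsilon-\kappa+(2D+1)\lambda'=\varepsilon$. Thus $x'$ does not fool CA.

Lemma C.2 now applies. $\square$

### C.3. Proof of Corollary 3.3

Take a formula of large size $n$. For item 1, use $m=d=\lceil(n/c)^{1/\ell}\rceil$. The assumed algorithm decides the formula in time $2^{(c'/c+o(1))n}$.

For item 2, use $m=\lceil d\,2^{n/(cd^\ell)}\rceil$. The reduction time and $N$ are at most $m^C$, with $C$ independent of $d$. The total time is $O(2^{Cn/(cd^\ell)}+2^{Cc'n/c})$. For small $c'$ and large $d$, both bounds contradict ETH. $\square$

## D. Proof of Theorem 3.4

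**Upper bound.** Constant factors and degrees may here depend on $P$ and $d$. By Helly's theorem, a finite system of strict and weak linear inequalities in $\mathbb R^d$ is feasible iff every subsystem of at most $d+1$ inequalities is. By quantifier elimination, feasibility of such a subsystem is a fixed formula in its coefficients.

The signs of $m^{O(d)}$ bounded-degree polynomials in $\theta$ therefore determine which activation patterns occur. List their $m^{O(Pd)}$ realizable sign vectors. For each, list the $O(m^d)$ patterns that occur, adding one neuron at a time.

On a pattern, $g_\theta$ is affine in the input, with coefficients quadratic in $\theta$. Robustness says that, for one of the two classes, no listed pattern contains a point of the ball with that class. The same argument turns this into a formula in $\theta$ with $m^{O(d)}$ atoms. We decide whether it is satisfiable together with the sign vector in time $m^{O(Pd)}N^{O(1)}$.

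**Lower bound.** Apply Lemma C.1 with $k=2$, $b=\Theta(d)$ and $\log M=\lceil n/(Pb)\rceil$. For large $n$ we have $P\le b\sqrt M$. Write $F(\theta)=\min_tH(\theta,t)$, and put $g_\theta(t,u)=H(\theta,t)+u$ with $u\in[0,1]$. Rescale the box of $(t,u)$ to $B_\infty(x,\varepsilon)$, padding to $d$ inputs. Then $\theta$ enters only the hidden biases.

Points with $u=1$ have class 1, so $f_\theta$ is constant on the ball iff $F(\theta)>0$. A robust $\theta$ thus exists iff the formula is satisfiable. The instance is built in time $2^{O(n/(Pd))}$, and we conclude as in Appendix C.3. $\square$

## E. Proof of Theorem 4.3

### E.1. Proof of Lemma 4.1 and the Upper Bounds

We have $\mathrm{Max}_a\mathrm{Max}_b=\mathrm{Max}_{a+b}$. Since balls are symmetric, $\mathrm{Max}_b\mathrm{Min}_b\,g\le g\le\mathrm{Min}_b\mathrm{Max}_b\,g$. By monotonicity, $\mathrm{Max}_b\mathrm{Min}_b\mathrm{Max}_b=\mathrm{Max}_b$. Hence, for $b\le\min(a,c)$,
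$$\mathrm{Max}_a\mathrm{Min}_b\mathrm{Max}_c=\mathrm{Max}_{a-b}\mathrm{Max}_b\mathrm{Max}_{c-b}=\mathrm{Max}_{a-b+c}.$$
Negating $g$ gives the dual identity, which proves Lemma 4.1.

From now on, $\mathbf r$ is reduced and $k=\ell$. Theorem 3.1 gives the time bound. Adding the neuron values to the last block, as in Wurm (2026), gives a sentence of linear real arithmetic with $\ell$ blocks, the first existential. Deciding such sentences is in $\Sigma_\ell^P$ (Sontag, 1985).

### E.2. Channels

A channel lets one player record a number that the other cannot change without penalty. Let $x_i$ be the position after round $i$ of the race on $\mathbb R^3$ started at 0.

**Definition E.1** (Channel). Let $0<\eta\le1$. An *$\eta$-channel for round $j$* is a network $G$ and a linear form $\omega$ on $\mathbb R^3$ with the following property. Each player $\sigma$ has a strategy that names a real $t$ at the end of round $j$ and guarantees
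$$\sigma G(x_k)\ge0,\qquad\text{and}\qquad \sigma G(x_k)\ge1\ \text{ if }\ |\omega(x_k)-t|>\eta .$$
The owner of round $j$ can name any $t\in[0,1]$, chosen only when that round begins.

**Lemma E.2.** *If $\mathbf r$ is reduced, every round has an $\eta$-channel with $O(1)$ neurons, computable in polynomial time from $\eta$.*

*Proof.* Let $e$ be the largest index with $r_1<\dots<r_e$. Since $\mathbf r$ is reduced, $r_{e+1}>\dots>r_k$. Let $\delta$ be one third of the smallest number among the radii and the nonzero differences $|r_i-r_{i+1}|$. Put $r_0=r_{k+1}=0$.

Write points as $(s+w,\,s-w,\,\tau)$. A move is then legal in round $i$ iff
$$|\Delta s|+|\Delta w|\le r_i\qquad\text{and}\qquad|\Delta\tau|\le r_i .$$
Put $\lambda=\delta/2$ and $\omega=w/\lambda$. The player who does not own round $j$ names $\omega(x_j)$.

**Case 1: $j\ge e$.** We force the players to spend nearly all of their radius on $s$. Let $\gamma=\eta\delta/(8k)$, $\delta_j=\delta$, and $\delta_i=\gamma$ for $i\ne j$. Define
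$$y_i=r_i-r_{i-1}+\dots\pm r_1,\qquad A_i=r_i-r_{i+1}+\dots\pm r_k,$$
with empty sums equal to 0. The target positions are
$$z_e=y_e-\delta_e,\qquad z_i=z_{i-1}+r_i-\delta_i\quad(i>e).$$
Round $i\ge e$ is a *fault* if $s_i\le z_i-\gamma$. Put $c_i=z_i-A_{i+1}$, and let
$$I_e=(-\infty,c_e-\gamma],\qquad I_i=[c_{i-1},c_i-\gamma]\quad(i>e).$$
For $i>e$ we have $c_i-c_{i-1}=2A_i-\delta_i>\gamma$, because $A_i\ge r_i-r_{i+1}\ge3\delta$. The intervals are therefore nonempty, disjoint and in increasing order. Let $G$ depend only on $s$. It equals $-\sigma_i$ on $I_i$, equals 0 for $s\ge c_k=z_k$, and is linear in the gaps. We describe the strategy of either player, called "us".

*Up to round $e$.* If we own round $e$, we move to $(s,w)=(y_i,0)$ in each of our rounds $i<e$. This is legal because $y_i-y_{i-2}=r_i-r_{i-1}$ and the opponent has moved by at most $r_{i-1}$. By the same estimate, in round $e$ we can reach $(z_e,w)$ for any $|w|\le\delta_e$. We take $w=\lambda t$ if $j=e$, and $w=0$ otherwise.

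If the opponent owns round $e$, we decrease $s$ by our full radius in each earlier round. This ensures $s_e+|w_e|\le y_e$.

*While there is no fault.* In our rounds $i>e$ we move to $s=z_i$. We leave $w$ unchanged, except that we set $w=\lambda t$ if $i=j$.

A faultless round $i\ge e$ of the opponent ends with $s_i\in(z_i-\gamma,z_i+\delta_i]$. For $i>e$ it changes $w$ by at most $\delta_i+\gamma$, and for $i=e$ it leaves $|w_e|\le\delta_e+\gamma$. So each of our rounds $i>e$ needs $0\le\Delta s\le r_i-\delta_i+\gamma$, which is legal. In round $j$ this leaves at least $\delta-\gamma\ge\lambda+2k\gamma$ for $w$, which suffices because $|w_{j-1}|\le2k\gamma$.

If no fault ever occurs, then $|w_k-\lambda t|\le2k\gamma\le\eta\lambda$. Moreover, either we move last and $G(x_k)=0$, or $s_k>z_k-\gamma$ and $G(x_k)$ is zero or has our sign.

*After a fault by the opponent in round $i$.* If $i=e$, we always decrease $s$ by our full radius. Then $s_k\le z_e-\gamma-A_{e+1}$, so $s_k\in I_e$.

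If $i>e$, then $s_i\in[z_{i-1}-r_i,z_i-\gamma]$, an interval of half-length $\rho\ge r_i-\delta\ge r_{i+1}$. We always move as close as possible to its midpoint. The distance to the midpoint is successively at most $\rho-r_{i+1}$, $\rho-r_{i+1}+r_{i+2}$, and so on. These bounds are nonnegative because the radii decrease. The last one is $\rho-A_{i+1}$, which means $s_k\in I_i$.

In both cases $G(x_k)=-\sigma_i$, which is our sign.

**Case 2: $j<e$.** Here $r_1<\dots<r_{j+1}$. We use $\tau$ as a relay: round $j+1$ commits to a sign $\beta$, and all remaining moves are spent contesting $\beta s$. Exchanging the players and negating $G$ if necessary, assume $\sigma_j=+1$.

Put $A=\sum_{i>j}\sigma_ir_i$ and $R=\sum_ir_i$. Choose rationals $T<T'$ such that
$$[T,T']\subseteq[-A-r_{j+1},\,-A-r_j],\qquad 0\notin[T,T'].$$
Let $\mu=\min(|T|,|T'|)$. Let $\chi$ be 0 up to $T$, 1 from $T'$ on, and linear in between. Define
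$$G_0=\tfrac12\big|R\tau/\mu+s\big|-\tfrac12\big|R\tau/\mu-s\big|-A+2R\big(1-\chi(\tau)-\chi(-\tau)\big).$$
Reachable points have $|s|\le R$. The first two terms therefore sum to a number in $[-R,R]$, which equals $\mathrm{sign}(\tau)s$ when $|\tau|\ge\mu$. We claim that, for $\beta=\pm1$,
$$\beta\tau\ge-A-r_j\ \Longrightarrow\ G_0\le\beta s-A,\tag{4}$$
$$\beta\tau\ge A+r_{j+1}\ \Longrightarrow\ G_0\ge\beta s-A.\tag{5}$$

In (4), $\chi(\beta\tau)=1$, which settles the case $\beta\tau\ge\mu$. Otherwise $T'\le\beta\tau<\mu$, so $T'\le-\mu<-\beta\tau$. Then $\chi(-\beta\tau)=1$ and $G_0\le-R-A$.

In (5), $\chi(-\beta\tau)=0$, which settles the case $\beta\tau\ge\mu$. Otherwise $T\ge-\beta\tau>-\mu$, so $T\ge\mu>\beta\tau$. Then $\chi(\beta\tau)=0$ and $G_0\ge R-A$. This proves the claim.

*The maximizer* returns to the origin in its rounds before $j$, and moves to $(s,w,\tau)=(0,\lambda t,0)$ in round $j$. These moves are legal because $r_i\ge r_{i-1}+\lambda$ for $i\le j$. After round $j+1$, it picks $\beta$ with $\beta\tau_{j+1}\ge0$. From then on it increases both $\beta s$ and $\beta\tau$ by its full radius. Every change of $w$ reduces the opponent's movement in $s$, so
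$$\beta\tau_k\ge A+r_{j+1},\qquad \beta s_k\ge A+|w_k-w_j|.$$
By (5), $G_0(x_k)\ge|w_k-w_j|$.

*The minimizer* also returns to the origin before round $j$, so $|\tau_j|\le r_j$. It picks $\beta$ with $\beta s_j\le0$. From round $j+1$ on, it decreases $\beta s$ and increases $\beta\tau$ by its full radius. Then
$$\beta\tau_k\ge-r_j-A,\qquad \beta s_k\le A-|w_k-w_j|.$$
By (4), $G_0(x_k)\le-|w_k-w_j|$.

Thus $G=G_0/(\eta\lambda)$ is an $\eta$-channel. $\square$

### E.3. From a Free Game to a Race

Let $h$ be a $k$-round free game with $D$ variables and $S$ neurons, and put $\eta=1/(4LD)$. Give each variable $a$ its own copy of $\mathbb R^3$ and a channel $(G_a,\omega_a)$ for round $i(a)$. Define
$$g(x^1,\dots,x^D)=\tilde h\big(\omega_1(x^1),\dots,\omega_D(x^D)\big)+\Lambda\sum_aG_a(x^a),$$
where $\Lambda$ has polynomial bit size and $\Lambda\ge1+|\tilde h|$ at all reachable points. The race starts at 0. This network has $3D$ inputs and $S+O(D)$ neurons.

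Suppose that player $\sigma$ wins $h$. Since $L^\infty$ balls are products, it can follow its strategies in all channels at once. It treats the numbers it names in the opponent's rounds as the opponent's moves in $h$, and names its winning replies in its own rounds.

At the end, every $\sigma G_a$ is nonnegative. If some $\omega_a$ is more than $\eta$ from its named number, then $\sigma g\ge\Lambda-|\tilde h|\ge1$. Otherwise $\sigma g\ge1-2LD\eta=\frac12$. The race is therefore positive iff the maximizer wins $h$.

### E.4. Lower Bounds

**Packing.** For $\ell\ge2$, combine Appendix E.3 with Lemma C.2.

**$\Sigma_\ell^P$-hardness.** Quantified Boolean formulas with $\ell$ blocks, the first existential, are $\Sigma_\ell^P$-complete with a 3CNF matrix for odd $\ell$ and a 3DNF matrix for even $\ell$ (Stockmeyer, 1976). Write literals as $t_a$ or $1-t_a$, and let $S_C$ be the sum of the literals of a clause or term $C$. Use, respectively,
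$$h_0=1-2\sum_C\mathrm{ReLU}(1-S_C),\qquad h_0=-1+2\sum_C\mathrm{ReLU}(S_C-2).$$
On Boolean inputs, $h_0\ge1$ if the matrix is true and $h_0\le-1$ otherwise. Add the penalty of (1) with $\{0,1\}$ in place of $[0,1]$. The winner of the Boolean game wins this free game by rounding the opponent's moves, and Appendix E.3 completes the reduction.

**Theorem 3.2 for $p=\infty$.** For $\mathbf r=(\varepsilon',\varepsilon)$ we have $e=1$, so all channels come from Case 1. Also $c_1-\gamma\ge\varepsilon'-\varepsilon-2\delta>0$, so $G_a(0)=-1$ for every $a$, and $g(0)<0$. The starting point has class 0, so the race is an equivalent instance of $CCA_\infty$. $\square$
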